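# Matching the Best Class Similarity in Conformal Prediction Without Knowing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Prediction (CP) turns a classifier into a set predictor with guaranteed coverage. Its sets can be made smaller by penalizing labels that are dissimilar to the predicted class. So far the similarity has been supplied in advance, with no guarantee that it is a good one. This paper shows that it need not be supplied. For any score function, we construct a polynomial-time conformal predictor with coverage exactly $1-\alpha$. Its expected set size is at most $1+\varepsilon$ times that of the best class partition and penalty, *chosen in hindsight* at miscoverage $(1-\varepsilon)\alpha$. With $C$ classes, it needs essentially $C/(\alpha\varepsilon^2)$ calibration samples. This number is optimal, and finding such a partition is NP-hard. With polylogarithmically more samples, the same predictor matches every class taxonomy, of any depth. Up to a fixed relative tolerance in distances, it also matches every class embedding, in any dimension. Without that tolerance, order $C^2$ samples are necessary. The guarantees assume only exchangeability.

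## 1 Introduction

Conformal Prediction (CP) (Vovk et al., 2005) replaces the single label returned by a classifier with a set that contains the true label with probability at least $1-\alpha$. Every score function gives this guarantee, so scores are compared by their *efficiency*, the average size of the resulting sets.

Fargion et al. (2025) showed that class similarity can improve efficiency. They add to a score $s(x,y)$ a penalty $\lambda d(y,\hat y(x))$, where $\hat y(x)$ is the predicted class. The dissimilarity $d$ comes either from a partition into superclasses or from cosines between class embeddings. In their experiments this improves all the scores tested, including LAC (Sadinle et al., 2019). Their efficiency theorem gives, for one fixed partition, the sign of the derivative of the population set size at $\lambda=0$. They leave continuous penalties and the optimal choice of the similarity to future work.

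The underlying question is how to obtain *all* the gain that class similarity can offer. The two direct approaches fail. Fitting a penalty for every pair of classes takes order $C^2$ calibration samples, and searching for the best partition is NP-hard. Taxonomies and embeddings add a further difficulty, because they relate the classes at many scales and the relevant scale depends on the score.

We show that one can match the best structure without finding it. Our predictor solves convex programs over a set that contains all the candidate structures, and is still small enough to be calibrated with nearly linearly many samples. Table 1 gives the resulting rates.

| Competing family | Sufficient in polynomial time | Necessary for any procedure |
|---|---|---|
| Partitions | $C/(\alpha\varepsilon^2)$ | $C/(\alpha\varepsilon^2)$ |
| Taxonomies | $C\log^2C\,\log^2n/(\alpha\varepsilon^2)$ | $C/(\alpha\varepsilon^2)$ |
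| Embeddings, tolerance $\delta$ | $(2/\varepsilon)^{O(1/\delta)}\,C\log^2C\,\log^2n/\alpha$ | $C\min\{C,\delta^{-2}\}/(\alpha\varepsilon^2)$ |
| Arbitrary matrices | $C^2\log^2n/(\alpha\varepsilon^2)$ | $C^2/(\alpha\varepsilon^2)$ |

*Table 1. The number $n$ of calibration samples needed to match a family within $\varepsilon$, up to constants and for $\log n\le C$.*

**Summary of our main contributions.**

- We give a conformal predictor with exact coverage and no data splitting that competes with the best partition or taxonomy in hindsight. The guarantee covers all penalty strengths, and it applies to the set size as well as to the number of superclasses in the set.
- We extend the guarantee to continuous penalties from embeddings, with no dependence on the dimension or on the range of the distances.
- We prove the lower bounds in Table 1, and show that selecting a near-optimal partition is NP-hard.
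- We show, under a standard cryptographic assumption, that efficient procedures cannot match embeddings with polynomial dependence on $1/\varepsilon$ and $1/\delta$ and near-linear dependence on $C$.

## 2 Related Work

**CP with class structure.** Fargion et al. (2025) is the closest work. Hierarchical CP methods, such as that of Mortier et al. (2025), take the hierarchy as an input. Ding et al. (2023) learn clusters of classes, with class-conditional coverage as the goal.

**Optimizing efficiency over a family.** Oracle inequalities for set size go back to minimum volume sets (Scott and Nowak, 2006). Conformal versions were given by Bai et al. (2022), Yang and Kuchibhotla (2025), Liang et al. (2026) and Wu et al. (2026). These methods optimize within the family. They show that few samples suffice statistically, but here they would require solving an NP-hard problem. Gao et al. (2025) avoid such hardness for Euclidean balls by returning ellipsoids, with a volume ratio that grows with the dimension. Bach (2025) treats submodular notions of size through the Lovász extension, as we do.

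**Improper learning and stability.** We build on learning with the max-norm (Srebro and Shraibman, 2005), improper matrix prediction (Hazan et al., 2012), and the log-determinant regularizer of Christiano (2014). These tools handle a single matrix, whereas a taxonomy or an embedding gives a different matrix at every score value. Polynomial approximation of thresholds follows Shalev-Shwartz et al. (2011). That strong convexity implies stability is classical (Bousquet and Elisseeff, 2002). Stability has been used in CP to reduce computation (Ndiaye, 2022) and to control risk (Angelopoulos, 2026).

**Summary.** We know of no earlier polynomial-time guarantee for CP against unknown partitions, taxonomies or embeddings with near-linear sample size. The new ingredients are a representation that handles all score values at logarithmic cost, and a stable convex objective that balances size against coverage by itself.

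## 3 Preliminaries on Conformal Prediction and Class Similarity

Let $C\ge2$ and $N=n+1$. The samples $(X_i,Y_i)\in\mathcal X\times[C]$, $i\in[N]$, are exchangeable. The first $n$ form the calibration set, and $Y_N$ is unobserved. A classifier $\hat y:\mathcal X\to[C]$ and a real score $s(x,y)$ are fixed. Any randomness in the score is regarded as part of $x$. Throughout, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$.

We measure a set by a *cost* $\nu$. This is a monotone submodular function, computable in polynomial time, with $\nu(\emptyset)=0$ and $1\le\nu(A)\le C$ for nonempty $A\subseteq[C]$. Examples are the size $|A|$, the number of given superclasses that $A$ meets, and averages of the two.

**Definition 3.1.** A *matrix rule* is a set predictor
$$\mathcal C(x)=\{y:\ s(x,y)\le\theta(\hat y(x),y)\},\qquad\theta\in\mathbb R^{C\times C}.$$

1. It is a *partition rule* if $\theta(a,y)=q-\lambda\,\mathbb I\{g(a)\ne g(y)\}$ for some grouping $g$ of the classes, $q\in\mathbb R$ and $\lambda\ge0$.
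2. It is a *taxonomy rule* if $\theta(a,y)=w(a\wedge y)$. Here $a\wedge y$ is the lowest common ancestor in some rooted tree with leaf set $[C]$, and $w$ is any real function on the nodes.

Partition rules are the model-agnostic predictors of Fargion et al. (2025). They include the unpenalized score, and they are taxonomy rules.

**Definition 3.2.** Let $\mathcal F$ be a family of rules.

1. The *hindsight optimum* $\widehat{\mathrm{OPT}}(\mathcal F,\beta)$ is the least value of $\frac1N\sum_i\nu(\mathcal C(X_i))$ over the $\mathcal C\in\mathcal F$ that miss at most $\beta N$ of the labels $Y_1,\dots,Y_N$.
2. For i.i.d. data, $\mathrm{OPT}(\mathcal F,\beta)$ is the infimum of $\mathbb E\,\nu(\mathcal C(X))$ over the $\mathcal C\in\mathcal F$ with $\mathbb P(Y\notin\mathcal C(X))\le\beta$.
3. A procedure *$\varepsilon$-matches* $\mathcal F$ if, for every classifier, score and i.i.d. distribution, it has coverage at least $1-\alpha$ and expected cost at most $(1+\varepsilon)\,\mathrm{OPT}(\mathcal F,(1-\varepsilon)\alpha)$.

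The *max-norm* $\gamma_2(A)$ of $A\in\mathbb R^{C\times C}$ is the minimum of $\max_a\|u_a\|\max_b\|v_b\|$ over factorizations $A_{ab}=\langle u_a,v_b\rangle$. We use the following standard facts (see Lee et al., 2008).

- We have $\max|A_{ab}|\le\gamma_2(A)\le\sqrt C\max|A_{ab}|$.
- The norm of a block-diagonal matrix is the largest norm of a block.
- We have $\gamma_2(A)\le p$ exactly when $A$ is the upper right block of a positive semidefinite $2C\times2C$ matrix with all diagonal entries equal to $p$.
- With $\circ$ the entrywise product and $\|\cdot\|_{\rm tr}$ the trace norm,
$$\gamma_2(A)=\max\{\|A\circ B\|_{\rm tr}:\ \|B\|_{\rm tr}\le1\}.\tag{1}$$

## 4 Matching the Best Partition and Taxonomy

Write $a_i=\hat y(X_i)$ and $T=NC$. Let $r_{iy}\in[T]$ be the position of $s(X_i,y)$ in the increasing list of distinct values among the $NC$ scores. These quantities use no labels.

A rule is described on the data by its indicator table $\mathbb I\{y\in\mathcal C(X_i)\}$. We relax this to real tables $f\in\mathbb R^{N\times C}$.

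**Definition 4.1.** Let $\Psi$ be the list of the $3(T+1)$ functions
$$r\mapsto\mathbb I\{r\le j\},\qquad r\mapsto\cos(\pi jr/T),\qquad r\mapsto\sin(\pi jr/T),\qquad j=0,\dots,T.$$
The *complexity* $\|f\|_\Psi$ of a table is the least value of $\sum_\psi\gamma_2(A_\psi)$ over representations
$$f_{iy}=\sum_{\psi\in\Psi}A_\psi(a_i,y)\,\psi(r_{iy}).$$

Fix a budget $\kappa\ge1$. Consider parameters $\xi=(p_\psi,Q_\psi)_{\psi\in\Psi}$, where $p$ is a probability vector and $Q_\psi$ is a positive semidefinite $2C\times2C$ matrix with all diagonal entries equal to $p_\psi$. The tables of complexity at most $\kappa$ are exactly those of the form
$$f^\xi_{iy}=\kappa\sum_\psi Q_\psi(a_i,C+y)\,\psi(r_{iy}).$$
Let $\Xi$ be the compact convex set of parameters with $f^\xi\ge-1$ entrywise.

The relaxed cost, the relaxed number of misses, and the regularizer are
$$S(f)=\frac1N\sum_{i}\int_0^\infty\nu(\{y:f_{iy}>u\})\,du,\qquad L(f)=\sum_{i}(1-f_{iY_i})_+,$$
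$$R(\xi)=5\kappa^2\Big[2C\log2+\log|\Psi|+\sum_\psi p_\psi\log p_\psi-\sum_\psi p_\psi\log\det(I+Q_\psi/p_\psi)\Big].$$
Terms with $p_\psi=0$ are zero. The function $S$ is convex, because the Lovász extension of $\nu$ is convex and nondecreasing (Lovász, 1983). On an indicator table, $S$ is the average cost and $L$ is the number of misses.

**Lemma 4.2.** We have $0\le R\le15\kappa^2(C+\log N)$. For $\xi,\zeta\in\Xi$ and $t\in[0,1]$,
$$R((1-t)\xi+t\zeta)\le(1-t)R(\xi)+tR(\zeta)-\tfrac12t(1-t)\|f^\xi-f^\zeta\|_\infty^2,$$
where $\|\cdot\|_\infty$ is the largest absolute entry.

With $\eta=\varepsilon/16$, our objective is
$$J(\xi)=S(f^\xi)+e^{G(\xi)},\qquad G(\xi)=\eta\big[L(f^\xi)-(1-\varepsilon/2)\alpha N\big]+R(\xi).\tag{2}$$
The exponential acts as a soft coverage constraint, and removes the need to tune a Lagrange multiplier on the labels.

To *fit* $N$ labeled samples, we sort them canonically and run a deterministic solver that returns $\hat\xi\in\Xi$ with $J(\hat\xi)\le\min_\Xi J+\eta^2e^{-N}/8$. The fitted table is $f^{\hat\xi}$, with rows in the original order.

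Let $U$ be uniform on $[0,1-\varepsilon/4]$ and independent of the data, and let $F$ be its CDF. The predictor is a smoothed form of full CP:

1. For each $y\in[C]$, set $Y_N=y$ and fit a table $f^{(y)}$.
2. With the same labels, compute the largest $\tau^{(y)}$ satisfying $\frac1N\sum_iF(f^{(y)}_{iY_i}-\tau^{(y)})=1-\alpha$.
3. Return $\widehat{\mathcal C}(X_N)=\{y:\ f^{(y)}_{Ny}-\tau^{(y)}>U\}$.

We now analyze this predictor. Proofs are collected in Appendix A.

**The coverage is exact.** This part needs no condition on the sample size.

**Proposition 4.3.** We have $\mathbb P(Y_N\in\widehat{\mathcal C}(X_N))=1-\alpha$. The set is computable in time polynomial in $N$, $C$, $\kappa$ and $1/\varepsilon$.

**One label barely moves the fit.** The size of a full conformal set depends on fits made with wrong labels. The next lemma ties all of them to the fit made with the true labels.

**Lemma 4.4.** Changing one label changes each entry of the fitted table by at most $\varepsilon/4$.

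This gives an inequality that holds for every dataset. Let $\widehat{\mathcal C}_i$ be the output when sample $i$ is treated as the test sample. From now on we use the condition
$$N\ \ge\ \frac{1000\,\kappa^2\,(C+\log N)}{\alpha\varepsilon^2}.\tag{3}$$

**Proposition 4.5.** Fix any $N$ labeled samples and assume (3). If a table $f^*\ge-1$ satisfies $\|f^*\|_\Psi\le\kappa$ and $L(f^*)\le(1-\varepsilon)\alpha N$, then
$$\frac1N\sum_i\mathbb E_U\,\nu(\widehat{\mathcal C}_i)\le(1+\varepsilon/2)\,S(f^*).$$

**Every taxonomy has low complexity.** A taxonomy rule may use order $C$ different thresholds, and paying for each one separately would destroy the near-linear rate. A Fourier expansion in the rank reduces the problem to bounding signed sums over the thresholds.

**Lemma 4.6.** Let $B_1,\dots,B_T\in\mathbb R^{C\times C}$ satisfy $\gamma_2(\sum_tz_tB_t)\le\Gamma$ for all $z\in[-1,1]^T$. Then the table $f_{iy}=\sum_{t\ge r_{iy}}B_t(a_i,y)$ has $\|f\|_\Psi\le\Gamma(2\log T+3)$.

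**Lemma 4.7.** For any rooted tree with leaf set $[C]$ and any node values $w\in[-1,1]$, the matrix $(w(a\wedge y))_{a,y}$ has max-norm at most $2\log_2C+3$.

We can now state the main theorem.

**Theorem 4.8.** Let $\mathcal F$ and $\kappa$ be one of the following:

1. the partition rules, with $\kappa\ge3$;
2. the taxonomy rules, with $\kappa\ge(2\log_2C+3)(2\log T+3)$;
3. all matrix rules, with $\kappa\ge\sqrt C\,(2\log T+3)$.

If (3) holds, then for every classifier, score and exchangeable sample,
$$\mathbb P\big(Y_N\in\widehat{\mathcal C}(X_N)\big)=1-\alpha,\qquad\mathbb E\,\nu\big(\widehat{\mathcal C}(X_N)\big)\le(1+\varepsilon)\,\mathbb E\,\widehat{\mathrm{OPT}}\big(\mathcal F,(1-\varepsilon)\alpha\big).$$

**Corollary 4.9.** If the predictor is run with $\varepsilon/2$ in place of $\varepsilon$, and (3) holds for that value, then it $\varepsilon$-matches $\mathcal F$.

**Discussion.** The competitor in Theorem 4.8 chooses its tree and all its thresholds after seeing every label, including the test label. No assumption links the data to a taxonomy, and the classifier may be arbitrarily weak. The user also need not choose a family, since the largest $\kappa$ allowed by (3) competes at once with every family that the sample size can afford.

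The theorem does not claim that similarity always helps. If the softmax is the true conditional distribution, then LAC is already optimal (Sadinle et al., 2019). The claim is that, up to $\varepsilon$, the predictor obtains whatever gain the family offers.

## 5 Extension to Class Embeddings

We turn to continuous penalties, such as the cosine penalty of Fargion et al. (2025).

**Definition 5.1.** Let $u_1,\dots,u_C$ be Euclidean vectors of any dimension, and put $d(a,y)=\|u_a-u_y\|^2$. For a nonincreasing $\rho:\mathbb R\to\mathbb R$, the *embedding rule* is
$$\mathcal C(x)=\{y:\ d(\hat y(x),y)\le\rho(s(x,y))\}.$$
Its *$\delta$-enlargement* is the rule with $(1+\delta)\rho$ in place of $\rho$. The notions of Definition 3.2 *with tolerance $\delta$* use the misses of each rule and the cost of its $\delta$-enlargement.

For unit vectors and $\rho(s)=2(q-s)/\lambda$, we get the *cosine rule*
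$$s(x,y)+\lambda\big(1-\langle u_{\hat y(x)},u_y\rangle\big)\le q.$$
Its enlargement replaces $\lambda$ by $\lambda/(1+\delta)$. Weighted path lengths in trees, and all finite $\ell_1$ metrics, are also squared Euclidean distances.

The role of Lemma 4.7 is now played by a bound for Gaussian kernels at arbitrarily many bandwidths.

**Lemma 5.2.** Let $0\le b_1\le\dots\le b_m$. Put $K_t(a,y)=e^{-b_td(a,y)}$ for $t\le m$, and $K_{m+1}=0$. There is a universal constant $c_1$ such that, for all $z\in[-1,1]^m$,
$$\gamma_2\Big(\sum_{t=1}^mz_t(K_t-K_{t+1})\Big)\le c_1\log(C+1).$$

This is a martingale transform estimate. Its proof uses the classical dilation argument of Rota and Stein (see Stein, 1970, and Junge et al., 2006, for Schur multipliers), together with a theorem of Randrianantoanina (2002). Combined with Lemma 4.6, it lets the bandwidth vary with the score at logarithmic cost.

**Theorem 5.3.** There is a universal constant $c_2$ with the following property. Let $\delta\in(0,1]$ and
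$$\kappa\ge(2/\varepsilon)^{c_2/\delta}\,\log(C+1)\,\log T.$$
Then Theorem 4.8 and Corollary 4.9 hold for the family of all embedding rules, with tolerance $\delta$.

**Remark.** The predictor is unchanged and never sees an embedding. It therefore competes with every model-specific cosine penalty while using neither the network's features nor its training data.

## 6 Lower Bounds

In this section the cost is the set size.

**The sample sizes are nearly optimal.** The following bounds hold regardless of running time.

**Theorem 6.1.** Let $C\ge3$, $\alpha\le1/6$ and $\varepsilon\le1/16$. There is a universal $c_3>0$ such that:

1. Any procedure that $\varepsilon$-matches the partition rules needs $n\ge c_3C/(\alpha\varepsilon^2)$.
2. Any procedure that $\varepsilon$-matches the cosine rules with tolerance $\delta\in[0,1]$ needs $n\ge c_3C\min\{C,\delta^{-2}\}/(\alpha\varepsilon^2)$.

The first bound also applies to taxonomies, and the case $\delta=0$ of the second applies to all matrix rules. This separates the two sources of class similarity. For fixed $\alpha$ and $\varepsilon$, polylogarithmically many samples per class replace any taxonomy, while replacing an exact embedding can take order $C$ samples per class.

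**The predictor must leave the family.** Tuning a partition cannot give the guarantee of Theorem 4.8 efficiently.

**Proposition 6.2.** Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $N$, $C$ and $1/\varepsilon$ can, given $\alpha$, $\varepsilon$ and $N$ labeled samples, always return a partition rule with at most $\alpha N$ misses and average size at most $(1+\varepsilon)\widehat{\mathrm{OPT}}(\text{partitions},(1-\varepsilon)\alpha)$.

**Embeddings are computationally harder than taxonomies.** We use the subexponential hardness of learning parity with noise.

**Assumption A.** Let $I\subseteq[D]$ be a uniformly random subset. Consider independent samples $(z,\,e\prod_{j\in I}z_j)$, where $z$ is uniform in $\{\pm1\}^D$ and $e$ is an independent sign with $\mathbb P(e=-1)=1/4$. There is $c_0>0$ such that, for all large $D$, no circuit of size $2^{D^{c_0}}$ distinguishes such samples from uniform ones with advantage $2^{-D^{c_0}}$.

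**Theorem 6.3.** Suppose Assumption A holds, and fix $\alpha=1/10$ and $c>0$. There are $\varepsilon,\delta\ge(\log C)^{-O(1)}$ such that no polynomial-time procedure $\varepsilon$-matches the cosine rules with tolerance $\delta$ from $n\le C^{2-c}$ samples for all large $C$.

Under this assumption, the factor $(2/\varepsilon)^{O(1/\delta)}$ in Table 1 cannot be replaced by a polynomial in $1/\varepsilon$, $1/\delta$ and $\log C$.

## 7 Conclusion

We showed that the efficiency gain offered by the best class partition or taxonomy can be obtained without knowing the structure, in polynomial time, with exact coverage, and from a nearly optimal number of samples. The same holds for embeddings up to a tolerance, which is unavoidable.

The results are theoretical. The constants are large, the convex programs are expensive, and we have not evaluated the predictor empirically. It remains open whether the logarithmic factors for taxonomies are needed, and what the exact dependence on $\delta$ is.

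## Appendix A. Proofs

### A.1 Proof of Lemma 4.2

Put $M_\psi=Q_\psi/p_\psi$ and $W_\psi=I+M_\psi$. Then $W_\psi\succeq I$ and its diagonal entries equal $2$. By Hadamard's inequality, $0\le\log\det W_\psi\le2C\log2$. Hence
$$0\le R\le5\kappa^2\big(2C\log2+\log(4NC)\big)\le15\kappa^2(C+\log N).$$

By continuity, it suffices to consider segments on which all $p_\psi>0$. Denote derivatives along the segment by dots. We must show $\ddot R\ge\|\dot f\|_\infty^2$.

Since $p_\psi$ and $p_\psi M_\psi$ are affine, $p_\psi\ddot M_\psi=-2\dot p_\psi\dot M_\psi$. The terms containing the first derivative of $\log\det$ therefore cancel, and $\ddot R=5\kappa^2(H_1+H_2)$, where
$$H_1=\sum_\psi\frac{\dot p_\psi^2}{p_\psi},\qquad H_2=\sum_\psi p_\psi h_\psi^2,\qquad h_\psi=\|W_\psi^{-1/2}\dot M_\psi W_\psi^{-1/2}\|_F.$$
The columns of $W_\psi^{1/2}$ have norm $\sqrt2$, so the entries of $\dot M_\psi$ are at most $2h_\psi$ in absolute value. The entries of $M_\psi$ and the values of $\psi$ lie in $[-1,1]$. By Cauchy–Schwarz,
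$$\|\dot f\|_\infty\le\kappa\sum_\psi(|\dot p_\psi|+2p_\psi h_\psi)\le\kappa\big(\sqrt{H_1}+2\sqrt{H_2}\big)\le\kappa\sqrt{5(H_1+H_2)}.\qquad\square$$

### A.2 Proof of Proposition 4.3

The average in step 2 is continuous and nonincreasing in $\tau$, and ranges from $1$ to $0$. Thus $\tau^{(y)}$ exists.

Let $f$ and $\tau$ be computed from the true labels. Given the data, $Y_N$ is covered with probability $F(f_{NY_N}-\tau)$. Permuting the samples permutes the rows of $f$ and preserves $\tau$. By exchangeability, the coverage equals $\mathbb E\,\frac1N\sum_iF(f_{iY_i}-\tau)=1-\alpha$.

The set $\Xi$ has dimension $O(NC^3)$ and a polynomial-time separation oracle. Within its affine hull, it contains a ball of inverse polynomial radius around the point $p_\psi=1/|\Psi|$, $Q_\psi=p_\psi I$. The function $J$ is convex, can be evaluated efficiently to any precision, and is at most exponential in a polynomial of $N$, $C$ and $\kappa$. The ellipsoid method therefore reaches the required accuracy in polynomial time (Grötschel et al., 1988). Step 2 solves a piecewise linear equation. $\square$

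### A.3 Proof of Lemma 4.4

Let $\xi$ minimize $J$, and put $g=G(\xi)$. Take $\zeta\in\Xi$, and write $h=\|f^\zeta-f^\xi\|_\infty$ and $\sigma=S(f^\zeta)-S(f^\xi)$. Convexity and Lemma 4.2 give
$$J(\xi)\le J((1-t)\xi+t\zeta)\le S(f^\xi)+t\sigma+\exp\big(g+t(G(\zeta)-g)-\tfrac12t(1-t)h^2\big).$$
Equality holds at $t=0$, so the derivative of the right side at $0$ is nonnegative:
$$\sigma+e^g\big(G(\zeta)-g-h^2/2\big)\ge0.\tag{4}$$
Since $e^{G(\zeta)}-e^g\ge e^g(G(\zeta)-g)$ and $g\ge-N$, this implies $J(\zeta)-J(\xi)\ge e^{-N}h^2/2$. Hence the fitted table is within $\eta/2$ of $f^\xi$.

Now change one label. The set $\Xi$ and the function $S$ stay the same, and $G$ becomes $G'=G+\eta\Delta$, where $\Delta$ is a difference of two hinge terms. Because $f\ge-1$ on $\Xi$, we have $|\Delta|\le2$.

Let $\xi'$ be the new minimizer. Put $g'=G'(\xi')$, $u=g'-g$ and $h=\|f^{\xi'}-f^\xi\|_\infty$. Then $|\Delta(\xi)-\Delta(\xi')|\le2h$. Apply (4) to each problem at the other problem's minimizer, and add. The cost terms cancel, leaving
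$$e^g\big(u-\eta\Delta(\xi')\big)+e^{g'}\big(-u+\eta\Delta(\xi)\big)\ge(e^g+e^{g'})\,h^2/2.$$
Divide by $e^g+e^{g'}$ and put $v=\tanh(u/2)$, so that $uv\ge2v^2$. We get
$$\begin{aligned}\frac{h^2}2&\le-uv+\frac{\eta v}2\big(\Delta(\xi)+\Delta(\xi')\big)+\frac\eta2\big(\Delta(\xi)-\Delta(\xi')\big)\\&\le-2v^2+2\eta|v|+\eta h\ \le\ \frac{\eta^2}2+\eta h.\end{aligned}$$
Thus $h\le(1+\sqrt2)\eta<3\eta$. Adding the two solver errors gives at most $4\eta=\varepsilon/4$. $\square$

### A.4 Proof of Proposition 4.5

Write $f^*=f^{\xi^*}$ with $\xi^*\in\Xi$. Put $\Lambda=\eta\varepsilon\alpha N/4=\varepsilon^2\alpha N/64$. By (3) and Lemma 4.2,
$$\Lambda\ge15\kappa^2(C+\log N)\ge\max_\Xi R.$$

Consider any labeling that differs from the true one in at most one place, and let $\hat\xi$ be its fit. Under this labeling, $L(f^*)\le(1-\varepsilon)\alpha N+2$, so $G(\xi^*)\le-\Lambda+2\eta$. As $N\ge1/\varepsilon$, both $e^{G(\xi^*)}$ and the solver error are at most $\varepsilon/64$. Therefore
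$$S(f^{\hat\xi})+e^{G(\hat\xi)}\le S(f^*)+\varepsilon/32.\tag{5}$$

We have $S(f^*)\le C\kappa$, so (5) gives $G(\hat\xi)\le\log(2C\kappa)\le\Lambda$. Since $R\ge0$, it follows that
$$L(f^{\hat\xi})\le(1-\varepsilon/4)\alpha N.$$
For every real $t$, we have $1-F(t-\varepsilon/4)\le(1-t)_+/(1-\varepsilon/4)$. The average in step 2 is therefore at least $1-\alpha$ at $\tau=\varepsilon/4$. So the calibrated value of $\tau$ is at least $\varepsilon/4$ for every such labeling.

Let $f$ be the table fitted to the true labels. If $y\in\widehat{\mathcal C}_i$, then the table fitted with label $i$ set to $y$ exceeds $U+\varepsilon/4$ at entry $(i,y)$. By Lemma 4.4, $f_{iy}>U$. Monotonicity of $\nu$ and (5) now give
$$\frac1N\sum_i\mathbb E_U\,\nu(\widehat{\mathcal C}_i)\le\frac{S(f)}{1-\varepsilon/4}\le\frac{S(f^*)+\varepsilon/32}{1-\varepsilon/4}.$$
Finally, $S(f^*)\ge\frac1N\sum_i(f^*_{iY_i})_+\ge1-L(f^*)/N\ge1/2$, and $(1+\varepsilon/16)/(1-\varepsilon/4)\le1+\varepsilon/2$. $\square$

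### A.5 Proof of Lemma 4.6

Expand the indicator of $\{0,\dots,T-1\}$ in the Fourier basis of $\mathbb Z/2T\mathbb Z$. With $\omega_j=\pi j/T$, this gives
$$\mathbb I\{r\le t\}=\sum_{-T<j\le T}\phi_j\,e^{\mathrm i\omega_j(t-r)}\qquad(r,t\in[T]).$$
Here $\phi_0=1/2$. For $j\ne0$, summing a geometric series gives $|\phi_j|\le(2T|\sin(\omega_j/2)|)^{-1}\le1/(2|j|)$. Hence $\sum_j|\phi_j|\le\log T+3/2$.

Let $\varphi_j$ be the argument of $\phi_j$. Taking real parts,
$$\mathbb I\{r\le t\}=\sum_j|\phi_j|\big[\cos(\omega_jt+\varphi_j)\cos(\omega_jr)+\sin(\omega_jt+\varphi_j)\sin(\omega_jr)\big].$$
Multiply by $B_t$ and sum over $t$. The matrix coefficients of $\cos(\omega_jr)$ and $\sin(\omega_jr)$ each have max-norm at most $|\phi_j|\Gamma$. Up to sign, these functions belong to $\Psi$. $\square$

### A.6 Proof of Lemma 4.7

By convexity, we may assume $w\in\{\pm1\}$. After suppressing nodes with one child, the tree has at most $2C$ nodes. It suffices to show that, for a tree with $m$ nodes, the matrix $W=(w(a\wedge y))$ indexed by *all* nodes has $\gamma_2(W)\le2\log_2m+1$. We use induction, and the case $m=1$ is clear.

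Choose a node $o$ whose removal leaves components with at most $m/2$ nodes each. Define the rank-one sign matrix
$$E(a,y)=w(a\wedge o)\,w(y\wedge o)\,w(o).$$
If the path from $a$ to $y$ contains $o$, then one of $a\wedge o$ and $y\wedge o$ equals $o$, and the other equals $a\wedge y$. In that case $E(a,y)=W(a,y)$.

Thus $W-E$ is block diagonal, with one block per component and zeros in the row and column of $o$. Each component is a rooted subtree with the same lowest common ancestors as the full tree. Since $E$ and its submatrices have max-norm $1$,
$$\gamma_2(W)\le1+\big(2\log_2(m/2)+1\big)+1=2\log_2m+1.\qquad\square$$

### A.7 Proofs of Theorem 4.8 and Corollary 4.9

Fix the data, and let $f^*$ be the indicator table of a rule attaining the hindsight optimum. For real $q$, let $\bar q\in\{0,\dots,T\}$ be the number of distinct scores that are at most $q$. Then $s(X_i,y)\le q$ exactly when $r_{iy}\le\bar q$.

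For a partition rule, the matrix $E(a,y)=\mathbb I\{g(a)=g(y)\}$ has max-norm $1$, and
$$f^*_{iy}=\big(1-E(a_i,y)\big)\,\mathbb I\{r_{iy}\le\overline{q-\lambda}\}+E(a_i,y)\,\mathbb I\{r_{iy}\le\bar q\}.$$
Hence $\|f^*\|_\Psi\le3$.

For a matrix rule, put $B_t(a,y)=\mathbb I\{\overline{\theta(a,y)}=t\}$. Then $f^*$ is the table of Lemma 4.6. For $z\in[-1,1]^T$, the entries of $\sum_tz_tB_t$ lie in $[-1,1]$, so we may take $\Gamma=\sqrt C$. For a taxonomy rule these entries depend only on $a\wedge y$, so Lemma 4.7 allows $\Gamma=2\log_2C+3$.

In each case Proposition 4.5 applies. By exchangeability, $\mathbb E\,\nu(\widehat{\mathcal C}_i)$ does not depend on $i$. Taking expectations proves the cost bound, and the coverage is Proposition 4.3.

For the corollary, fix a rule with population miscoverage at most $(1-\varepsilon)\alpha$ and expected cost $V$. Note that $V\ge1/2$. By Bernstein's inequality, the rule misses more than $(1-\varepsilon/2)\alpha N$ labels with probability at most $e^{-\varepsilon^2\alpha N/10}$. By (3), this is at most $\varepsilon/(8C)$. The hindsight optimum never exceeds $C$. The expected cost of the predictor is therefore at most $(1+\varepsilon/2)(V+\varepsilon/8)\le(1+\varepsilon)V$. Take the infimum over rules. $\square$

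### A.8 Proof of Lemma 5.2

Randrianantoanina (2002) proved that the complex $C\times C$ matrices with the trace norm have UMD constant $O(\log(C+1))$. That is, for a universal $c$, any such matrix-valued martingale differences $D_t$, and any signs $z_t$,
$$\Big(\mathbb E\Big\|\sum_tz_tD_t\Big\|_{\rm tr}^2\Big)^{1/2}\le c\log(C+1)\Big(\mathbb E\Big\|\sum_tD_t\Big\|_{\rm tr}^2\Big)^{1/2}.\tag{6}$$
By convexity, this extends to $z_t\in[-1,1]$.

Put $b_0=0$, and take independent Gaussian vectors $g_t\sim\mathcal N(0,(b_t-b_{t-1})I)$. Let $V$ be the diagonal unitary matrix with $V_{aa}=\exp(\mathrm i\langle g_1+\dots+g_m,u_a\rangle)$. For $B$ with $\|B\|_{\rm tr}\le1$, define
$$Z_t=\mathbb E[VBV^*\mid g_{t+1},\dots,g_m].$$
Then $Z_m,Z_{m-1},\dots,Z_1$ is a martingale with $\|Z_t\|_{\rm tr}\le1$. The Gaussian characteristic function gives
$$Z_t(a,y)=B_{ay}\,e^{-b_td(a,y)/2}\,e^{\mathrm i\langle g_{t+1}+\dots+g_m,\,u_a-u_y\rangle}.$$
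Using it a second time, we get $\mathbb E[V^*Z_tV]=K_t\circ B$. By unitary invariance of the trace norm and (6),
$$\Big\|\sum_{t<m}z_t(K_t-K_{t+1})\circ B\Big\|_{\rm tr}\le\mathbb E\Big\|\sum_{t<m}z_t(Z_t-Z_{t+1})\Big\|_{\rm tr}\le2c\log(C+1).$$
The remaining term satisfies $\|z_mK_m\circ B\|_{\rm tr}\le1$. Now apply (1). $\square$

### A.9 Proof of Theorem 5.3

Fix the data and an embedding rule attaining the hindsight optimum with tolerance $\delta$.

*Kernels.* Let $\rho_t$ be the value of $\rho$ at the $t$-th distinct score, and let $m$ be the last rank with $\rho_m\ge0$. It exists because the rule covers some label. If $\rho_t>0$, put $b_t=1/\rho_t$. If $\rho_t=0$, take $b_t$ large enough that the sequence is nondecreasing and $b_td(a,y)>2$ whenever $d(a,y)>0$. Define $K_t$ as in Lemma 5.2, with $K_t=0$ for all $t>m$, and put $k_{iy}=K_{r_{iy}}(a_i,y)\in[0,1]$.

If the rule includes $y$ at $X_i$, then $k_{iy}\ge e^{-1}$. If its enlargement excludes $y$ at $X_i$, then $k_{iy}\le e^{-1-\delta}$.

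For an integer $j\ge1$, the entrywise powers $K_t^{\circ j}$ are kernels of the same form, with $jb_t$ in place of $b_t$. Apply Lemmas 5.2 and 4.6 to $B_t=K_t^{\circ j}-K_{t+1}^{\circ j}$. This gives
$$\|(k_{iy}^{\,j})\|_\Psi\le c_1\log(C+1)\,(2\log T+3),\tag{7}$$
uniformly in $j$. The all-ones table has complexity at most $1$.

*A polynomial threshold.* Consider the piecewise linear function equal to $1/8$ on $[0,e^{-1-\delta}]$ and to $7/8$ on $[e^{-1},1]$. It is $O(1/\delta)$-Lipschitz. By Jackson's theorem, a polynomial of degree $O(1/\delta)$ approximates it within $1/8$ on $[0,1]$.

Compose that polynomial with $z\mapsto\mathbb P(\mathrm{Bin}(h,z)\ge h/2)$, where $h=\lceil8\log(8/\varepsilon)\rceil$. The result $\Pi_0$ maps $[0,1]$ into itself and has degree $\ell=O(\log(2/\varepsilon)/\delta)$. By Hoeffding's inequality, it is at most $\varepsilon/8$ on the first interval and at least $1-\varepsilon/8$ on the second. Put $\Pi=(\Pi_0-\varepsilon/8)/(1-\varepsilon/4)$. Then
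$$\Pi\le0\text{ on }[0,e^{-1-\delta}],\qquad\Pi\ge1\text{ on }[e^{-1},1],\qquad-1\le\Pi\le1+\varepsilon/4\text{ on }[0,1].$$
Lagrange interpolation at the points $j/\ell$ bounds the sum of the absolute coefficients of $\Pi$ by
$$2\sum_{j=0}^\ell\frac{(2\ell)^\ell}{j!\,(\ell-j)!}\le2(4e)^\ell=(2/\varepsilon)^{O(1/\delta)}.$$

*Conclusion.* Put $f^*_{iy}=\Pi(k_{iy})$. By (7) and the triangle inequality, $\|f^*\|_\Psi\le\kappa$ when $c_2$ is large enough. Moreover, $f^*\ge-1$, and $f^*\ge1$ wherever the rule includes the label.

At a missed label the hinge loss may slightly exceed $1$. It is at most $1+\varepsilon/6$, because $\Pi\ge-\varepsilon/6$. Hence
$$L(f^*)\le(1+\varepsilon/6)(1-\varepsilon)\alpha N,$$
which is a little more than Proposition 4.5 allows. We absorb the excess by repeating the construction with $\varepsilon/100$ in place of $\varepsilon$ in the definitions of $h$ and $\Pi$. This changes only $c_2$, and gives
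$$L(f^*)\le(1-\varepsilon)\alpha N+\varepsilon\alpha N/600.$$
The proof in A.4 uses the bound on $L(f^*)$ in two places. First, the extra term raises $G(\xi^*)$ by at most $\Lambda/150$, so $e^{G(\xi^*)}\le\varepsilon/64$ still holds. Second, $L(f^*)\le\alpha N$ still gives $S(f^*)\ge1/2$. The conclusion of Proposition 4.5 therefore holds for $f^*$.

Finally, $f^*$ is at most $1+\varepsilon/4$ times the indicator table of the enlargement. So $S(f^*)$ is at most $1+\varepsilon/4$ times the hindsight optimum. Since $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$, both claims follow as in A.7, after enlarging $c_2$ to cover the run with $\varepsilon/2$. $\square$

### A.10 Proof of Theorem 6.1

*The instances.* Let $m=\lfloor C/3\rfloor$. The input is a uniformly random class $a\in[m]$, and $\hat y(a)=a$. Each $a$ has $k$ disjoint pairs of *candidate* labels $y_{al}^\pm\notin[m]$, for $l\in[k]$. The score is $0$ at $a$, $1$ at the candidates of $a$, and $2$ elsewhere.

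Define $\beta$ by $\beta(1-8\varepsilon)=(1-\varepsilon)\alpha$. Then $\beta\le2\alpha\le1/3$ and $\alpha\le\beta(1-7\varepsilon)$. For signs $v_{al}$ and a bias $\mu\in(0,1]$, let
$$\mathbb P(Y=a\mid a)=1-2\beta,\qquad\mathbb P(Y=y_{al}^\pm\mid a)=\frac\beta k(1\pm\mu v_{al}).$$

Let $A$ be the set returned at input $a$, and put $\zeta_{al}=\mathbb I\{y^+_{al}\in A\}-\mathbb I\{y^-_{al}\in A\}$. Summing over labels and using $1-2\beta\ge\beta/k$, we get
$$\mathbb P(Y\notin A\mid a,A)+\frac\beta k|A|\ \ge\ \frac\beta k+2\beta-\frac{\beta\mu}k\sum_lv_{al}\zeta_{al}.$$
Suppose the procedure has miscoverage at most $\alpha$ and expected size at most $(1+\varepsilon)(1+k)$. Then the left side has mean at most $\beta(1-7\varepsilon)+\beta/k+\beta+2\varepsilon\beta$. Therefore, for uniformly random $(a,l)$,
$$\mu\,\mathbb E[v_{al}\zeta_{al}]\ge5\varepsilon.\tag{8}$$

*The information bound.* Take $\mu=8\varepsilon\le1/2$. The *oracle set* $\{a\}\cup\{y_{al}^{v_{al}}:l\in[k]\}$ has size $1+k$ and miscoverage $(1-\varepsilon)\alpha$. If the family contains this rule for every $v$, then (8) forces $\mathbb E[v_{al}\zeta_{al}]\ge5/8$.

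Now average over uniform $v$, as in Assouad's lemma. This expectation is at most the largest total variation distance between calibration laws that differ in one sign. For one sample, their Kullback–Leibler divergence is
$$\frac{2\beta\mu}{mk}\log\frac{1+\mu}{1-\mu}\le\frac{6\beta\mu^2}{mk}.$$
Pinsker's inequality gives $25/64\le3n\beta\mu^2/(mk)$. Hence $n\ge mk/(1000\,\alpha\varepsilon^2)$.

*Partitions.* Take $k=1$, with disjoint candidates for different inputs. Group $a$ with $y_{a1}^{v_{a1}}$, leave all other classes as singletons, and set $q=\lambda=1$. This rule returns the oracle set.

*Cosine rules.* Take $k=\lfloor\min\{C/3,\delta^{-2}\}\rfloor$, with the same $2k$ candidates $y_l^\pm$ for all inputs. Embed the candidates as orthonormal vectors, and put $u_a=k^{-1/2}\sum_lu_{y_l^{v_{al}}}$. Unused classes get arbitrary unit vectors.

The cosine rule with $\lambda=1/2$ and $q=3/2-1/(2\sqrt k)$ returns the oracle set. So does its enlargement: the other candidates have $d=2>(1+\delta)(2-2/\sqrt k)$, and labels of score $2$ have $\rho<0$. $\square$

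### A.11 Proof of Proposition 6.2

We reduce from Cluster Deletion, the NP-hard problem of partitioning the vertices of a graph into cliques that contain as many edges as possible (Shamir et al., 2004).

Let the graph have vertex set $[C]$ and edge set $E$. Add isolated vertices so that $2|E|+1\le C^2/2$. For each $(a,b)\in[C]^2$, create one sample with predicted class $a$. Its label is $b$ if $ab\in E$, and $a$ otherwise. Let all scores be zero.

A nonempty partition rule then returns the group of the predicted class in some partition, possibly the one with a single group. Suppose this partition has $P$ within-group pairs, of which $e$ are edges. The rule has average size $1+2P/C$ and $2(|E|-e)$ misses.

For $0\le k\le|E|$, set $\alpha N=2(|E|-k)+1$ and $\varepsilon=1/C^2$. If a clique partition with exactly $k$ edges exists, the hindsight optimum is at most $1+2k/C$. The returned rule must then have $e\ge k$ and $P\le k$, so it is such a clique partition. Trying every $k$ solves Cluster Deletion. $\square$

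### A.12 Proof of Theorem 6.3

We use the correlation between majority and parity, following Kalai et al. (2008). Take the instances of A.10 with shared candidates, $m=k=\lfloor C/3\rfloor$ and $\mu=1$. Put
$$D=\lceil(\log C)^{2/c_0}\rceil,\qquad\varepsilon=\frac1{128\sqrt D},\qquad\delta=\frac1{2D}.$$
Draw independent $z_l$, $I_a$ and $e_{al}$ as in Assumption A, and set $v_{al}=e_{al}\prod_{j\in I_a}z_{lj}$.

Embed $y_l^\pm$ as $\pm z_l/\sqrt D$. If $|I_a|=2j+1$ is odd, let $u_a=\pm\mathbf 1_{I_a}/\sqrt{|I_a|}$. The correlation between majority and parity on $2j+1$ bits has absolute value $4^{-j}\binom{2j}j\ge1/(2\sqrt D)$, and we choose the sign of $u_a$ to make it positive. If $|I_a|$ is even, let $u_a$ be the first coordinate vector, which gives correlation zero. Unused classes get arbitrary unit vectors.

With $h_{al}=\operatorname{sign}\langle u_a,z_l\rangle$, we then have $\mathbb E[v_{al}h_{al}]\ge1/(8\sqrt D)=16\varepsilon$. Let $H$ be the average of the $mk$ terms $v_{al}h_{al}$. Terms that share neither index are independent, so $\operatorname{Var}H=O(1/C)$. By Chebyshev's inequality, $H\ge8\varepsilon$ with probability $1-O(D/C)$.

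The cosine rule with $\lambda=1/2$ and $q=3/2$ returns $\{a\}\cup\{y_l^{h_{al}}:l\in[k]\}$. So does its enlargement, because every cosine between an input class and a candidate has absolute value at least $1/D$. The rule has size $1+k$ and miscoverage $\beta(1-H)$, which is at most $(1-\varepsilon)\alpha$ when $H\ge8\varepsilon$. By (8), a matching procedure satisfies
$$\mathbb E[v_{al}\zeta_{al}]\ge5\varepsilon-O(D/C).$$

Suppose instead that the signs $v_{al}$ are independent and uniform. The calibration set depends on $v_{al}$ only if it contains a sample with input $a$ and label $y_l^\pm$. Hence
$$\mathbb E[v_{al}\zeta_{al}]\le2\beta n/(mk)=O(C^{-c}).$$

Given $v$, we can simulate a calibration set and compute $v_{al}\zeta_{al}$ for a random $(a,l)$ in polynomial time. This distinguishes the two laws of $v$ with advantage $\Omega(\varepsilon)$.

Now replace the rows of $v$ by uniform rows one at a time. All other rows can be simulated from $z_1,\dots,z_k$. Some step therefore distinguishes noisy parity samples from uniform ones with advantage $\Omega(\varepsilon/C)$, using a circuit of size polynomial in $C$. Since $2^{D^{c_0}}$ is superpolynomial in $C$, this contradicts Assumption A. $\square$
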